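# A Short Betting Proof of Efficient PAC Learning for Episodic Tasks with Acyclic State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reveliotis and Bountourelis proved that a backward sampling algorithm learns a near-optimal policy for an unknown acyclic Markov Decision Process, with high probability and in polynomial time. This paper gives a short proof of their theorem, with the same sample sizes and the same episode budget. A total stake of at most δ is placed on fair bets against the algorithm, in such a way that every unsuccessful run leaves a balance of at least 1. One application of Markov's inequality then bounds the probability of failure by δ. The proof invokes no concentration inequality, no Ranking & Selection theorem, and no independence of the collected observations.

**Keywords:** Markov Decision Processes, Probably Approximately Correct (PAC) Learning, Fair Bets, Ranking & Selection

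## 1 Introduction

An agent repeats a task whose states form a finite acyclic graph. Every repetition, or episode, begins at the same state, and every action produces a bounded random reward and a random move to a later state. The agent does not know the laws of these rewards and moves, although it knows a way of reaching each state with non-negligible probability. It must find, from experience, a policy whose expected reward per episode is within ε of the optimum, and it may fail with probability at most δ.

Reveliotis and Bountourelis [10] met this problem in planning the disassembly of used products. Their algorithm works from the terminal states towards the initial one, samples the actions of each state equally often, and keeps the action with the best average. Their main result [10, Theorem 2] is that this is an efficient PAC algorithm. Its proof extends Bechhofer's Ranking & Selection (R&S) procedure [2] by means of Hoeffding's inequality [7], propagates the selection errors by induction, and combines the confidence levels of the states. A separate analysis of geometric waiting times controls the number of episodes. Other algorithms for episodic tasks are studied in [6, 3, 12], but we know of no later proof for this one.

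The objective of this paper is to prove the same theorem from one algebraic inequality and one application of Markov's inequality. The underlying ideas have well-known sources. Bounding a probability by the stake needed to win one unit goes back to Ville [15] and is developed by Shafer and Vovk [11]. Vovk [16] presents Hoeffding's proof in that language. Bets with linear payoffs are used for bounded means in [17], two-sample bets in [13, 14], and betting constructions for Markov Decision Processes in [9]. The first step of our Lemma 1 is the convexity step of [7]. Equation 7 is the performance difference identity of Kakade and Langford [8], in the finite-horizon form used by Bagnell et al. [1] for a closely related backward algorithm. Our contribution is a choice of bets for which these ideas give the whole theorem, with its exact constants, in a single short argument.

Section 2 describes the learning problem and Section 3 the required guarantee. Section 4 presents the algorithm and the proof. Section 5 compares the proof with the earlier arguments and records two by-products.

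## 2 A formal description of the learning problem

The environment is that of [10], and has the following components.

- The finite state set $X$ is partitioned into layers $X^0=\{x^0\},X^1,\dots,X^L$. Every episode starts at $x^0$.
- Each state $x$ has its own finite, non-empty action set $\mathcal A(x)$. We write $|\bar A|=\max_x|\mathcal A(x)|$.
- An action $a$ taken in a layer $l<L$ leads to a state of a later layer, drawn from an unknown distribution $p(\cdot;a)$. An action taken in layer $L$ ends the episode. The *successors* of $x$ are the states that can immediately follow it within an episode.
- An action $a$ yields a random reward, with unknown distribution and mean $\mu(a)$. The magnitude of every reward is at most a known number $\bar v>0$.
- For every state, the agent knows a sequence of actions that reaches it from $x^0$ with probability at least a known number $\underline q>0$.

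A *policy* $\pi$ assigns an action $\pi(x)\in\mathcal A(x)$ to each state. An episode visits states $x_0=x^0,x_1,\dots,x_M$, where $M\le L$, and yields rewards $r_0,\dots,r_M$. We fix a policy $\pi^*$ that maximizes the expected total reward, and set

$$\mathtt{err}(\pi)=E_{\pi^*}\Big[\sum_{t=0}^M r_t\Big]-E_{\pi}\Big[\sum_{t=0}^M r_t\Big]. \tag{1}$$

## 3 The efficient PAC requirement

**Definition 1** ([10]). An algorithm is *efficient PAC* if, for every environment, every $\varepsilon>0$ and every $\delta\in(0,1/2)$,

i. its number of steps is bounded by a polynomial in $1/\delta$, $1/\varepsilon$, $|X|$, $|\bar A|$, $L$, $\bar v$ and $1/\underline q$, and

ii. with probability at least $1-\delta$, it returns a policy $\hat\pi$ with $\mathtt{err}(\hat\pi)\le\varepsilon$. ⋄

## 4 Proving that the algorithm is an efficient PAC algorithm

For $x\in X^l$, put

$$\bar v(x)=(L-l+1)\bar v,\qquad \theta(x)=\frac{\varepsilon}{2(L+1)\bar v(x)},\qquad w(x)=\frac{\delta}{2|X|\max\{|\mathcal A(x)|-1,\,1\}}. \tag{2}$$

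In this notation, the sample sizes and the episode budget of [10] are

$$n(x)=\Big\lceil\frac{1}{\theta(x)^2}\ln\frac1{w(x)}\Big\rceil,\qquad \sigma=\sum_{x\in X}|\mathcal A(x)|\,n(x),\qquad N=\sigma\Big\lceil\frac1{\underline q}\ln\frac{2\sigma}{\delta}\Big\rceil. \tag{3}$$

The maximum in Equation 2 matters only at states with a single action, where the formula of [10] is undefined.

Call a state $x$ *decided* once $\hat\pi(x)$ has been assigned. Call it *active* if it is undecided and all its successors are decided. As in [10], the algorithm is given the successor relation, so that it can maintain the active set. Figure 1 restates the algorithm of [10, Figure 2].

> Start with no state decided. While some state is active and fewer than $N$ episodes have been run, run an episode as follows.
>
> (a) Try to route the process from $x^0$ to an active state. If this fails, the episode yields no observation.
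>
> (b) On reaching an active state $x$, take an action $a\in\mathcal A(x)$ that has fewer than $n(x)$ observations, and follow $\hat\pi$ afterwards. Record the total reward from $x$ onwards as an observation $\Psi(x,a)$.
>
> (c) If every action of $x$ now has $n(x)$ observations, let $\hat\pi(x)$ be an action with the largest average.
>
> On exit, return $\hat\pi$ if no state is active. Otherwise report failure.

*Figure 1: The algorithm of Reveliotis and Bountourelis*

As in the analysis of [10], step (a) is understood to succeed with probability at least $\underline q$, whatever the past. The agent achieves this by picking any active state and following the known action sequence for it.¹ Subject to this requirement, the routing, the order of sampling and the breaking of ties may follow any polynomial-time rules, which may be randomized and may depend on the history.

**Observation 1.** If some state is undecided, then an undecided state in the latest possible layer is active. Hence a returned policy is defined at every state.

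Moreover, only active states become decided, so all the descendants of an active state $x$ are decided. Let $Q(x,a)$ be the expected total reward of taking $a$ at $x$ and following $\hat\pi$ afterwards. This number is fixed from the moment that $x$ becomes active. By the Markov property, each observation $\Psi(x,a)$ has conditional mean $Q(x,a)$, given the history up to the choice of $a$. It is a sum of at most $L-l+1$ rewards when $x\in X^l$, so $|\Psi(x,a)|\le\bar v(x)$. ⋄

¹ The pseudocode of [10] asks only for a positive probability, which its Observation 5 then takes to be at least $\underline q$. Positivity alone cannot suffice. Let $X^1=\{y,z\}$ be the terminal layer. Let one action of $x^0$ lead to each of these states with probability $\underline q=1/2$, and let another lead to $y$ with a tiny probability $p>0$. A router that always uses the second action visits $y$ within the budget with probability at most $Np$, and $N$ does not depend on $p$.

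### 4.1 Establishing the PAC guarantee

We need one inequality between real numbers.

**Lemma 1.** *Let $0<\theta<1$, and let $y_1,\dots,y_n,z_1,\dots,z_n,\alpha,\beta\in[-1,1]$ satisfy $\sum_j y_j\ge\sum_j z_j$ and $\beta-\alpha\ge2\theta$. Then*

$$\prod_{j=1}^n\frac{(1+\theta y_j)(1-\theta z_j)}{(1+\theta\alpha)(1-\theta\beta)}\ \ge\ e^{n\theta^2}. \tag{4}$$

*Proof:* For $u\in[-1,1]$, the weighted inequality of arithmetic and geometric means gives

$$1+\theta u\ \ge\ (1+\theta)^{(1+u)/2}(1-\theta)^{(1-u)/2}.$$

Multiply this over the $2n$ values $u=y_j$ and $u=-z_j$, whose sum $s$ is non-negative. The product of the numerators in Equation 4 is then at least

$$(1+\theta)^{n+s/2}(1-\theta)^{n-s/2}\ \ge\ (1-\theta^2)^n.$$

The same inequality of means gives

$$\sqrt{(1+\theta\alpha)(1-\theta\beta)}\ \le\ 1-\theta(\beta-\alpha)/2\ \le\ 1-\theta^2,$$

so the product of the denominators is at most $(1-\theta^2)^{2n}$. The quotient is at least $(1-\theta^2)^{-n}\ge e^{n\theta^2}$. ⋄

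**Lemma 2.** *With probability at least $1-\delta$, the algorithm of Figure 1 returns a policy $\hat\pi$ with $\mathtt{err}(\hat\pi)\le\varepsilon$.*

*Proof:* If $\sigma=1$, there is one state and one action, and the first episode completes the only policy. So assume that $\sigma\ge2$.

A spectator who knows the environment watches the run and keeps several accounts. To *bet* an account on a positive random variable $Z$ means to multiply its balance by $Z/E[Z\mid\mathcal H]$, where $\mathcal H$ is the history at the moment of the bet. The accounts are the following.

- The *budget account* opens with $\delta/2$. At the start of each episode, it is bet on the variable that equals $1/2$ if the episode yields an observation, and $1$ otherwise.
- For each state $x$ with $\theta(x)<1$ and each $a\in\mathcal A(x)\setminus\{\pi^*(x)\}$, the *account $(x,a)$* opens with $w(x)$. Whenever step (b) chooses $a$ or $\pi^*(x)$, this account is bet, respectively, on

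$$1+\theta(x)\frac{\Psi(x,a)}{\bar v(x)}\qquad\text{or}\qquad 1-\theta(x)\frac{\Psi(x,\pi^*(x))}{\bar v(x)}.$$

The opening balances add up to at most $\delta$. The current balance and the decision to bet are determined by $\mathcal H$, and each multiplier has mean 1 given $\mathcal H$. So no episode changes the expected balance of an account, where balances stay frozen once the algorithm stops. There are at most $N$ episodes, and hence the final total $W$ of all the accounts satisfies

$$\Pr\{W\ge1\}\ \le\ E[W]\ \le\ \delta. \tag{5}$$

It remains to check that every unsuccessful run leaves at least 1 in some account.

*Case 1: the algorithm reports failure.* Then it has run $N$ episodes and collected at most $\sigma-1$ observations. Each variable on which the budget account was bet had conditional mean at most $1-\underline q/2\le e^{-\underline q/2}$. By Equation 3 and $\sigma\ge2$, this account holds at least

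$$\delta\,2^{-\sigma}e^{\underline qN/2}\ \ge\ \delta\Big(\frac{\sigma}{2\delta}\Big)^{\sigma/2}\ \ge\ 1. \tag{6}$$

*Case 2: the algorithm returns $\hat\pi$ with $\mathtt{err}(\hat\pi)>\varepsilon$.* Hold $\hat\pi$ fixed, and let $V(x)=Q(x,\hat\pi(x))$ be its expected total reward from $x$. Then $Q(x,a)=\mu(a)+\sum_{x'}p(x';a)V(x')$, where the sum is empty at terminal states. Consider a fresh episode under $\pi^*$, and put $V(x_{M+1})=0$. Telescoping, and then conditioning each term on the episode up to $x_t$, gives

$$\begin{aligned}\mathtt{err}(\hat\pi)&=E_{\pi^*}\sum_{t=0}^M\big[r_t+V(x_{t+1})-V(x_t)\big]\\&=E_{\pi^*}\sum_{t=0}^M\big[Q(x_t,\pi^*(x_t))-Q(x_t,\hat\pi(x_t))\big].\end{aligned}\tag{7}$$

The sum has at most $L+1$ terms. So some state $x$, with $a=\hat\pi(x)$, satisfies

$$Q(x,\pi^*(x))-Q(x,a)\ >\ \frac{\varepsilon}{L+1}\ =\ 2\theta(x)\bar v(x). \tag{8}$$

This forces $a\ne\pi^*(x)$, and also $\theta(x)<1$, because $|Q(x,\cdot)|\le\bar v(x)$. The account $(x,a)$ therefore exists.

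Let $y_j$ and $z_j$, for $j=1,\dots,n(x)$, be the observations of $a$ and of $\pi^*(x)$, divided by $\bar v(x)$. Let $\alpha=Q(x,a)/\bar v(x)$ and $\beta=Q(x,\pi^*(x))/\bar v(x)$. By Observation 1, the account has been multiplied by exactly the product in Equation 4, with $\theta=\theta(x)$ and $n=n(x)$. We have $\sum_jy_j\ge\sum_jz_j$ because step (c) selected $a$, and $\beta-\alpha>2\theta(x)$ by Equation 8. By Lemma 1 and Equation 3, the account holds at least $w(x)e^{n(x)\theta(x)^2}\ge1$. ⋄

### 4.2 Establishing the polynomial running time

**Observation 2.** Equations 2 and 3 give

$$\sigma\le|X||\bar A|\Big(1+\frac{4(L+1)^4\bar v^2}{\varepsilon^2}\ln\frac{2|X||\bar A|}{\delta}\Big),\qquad N\le\sigma\Big(1+\frac1{\underline q}\ln\frac{2\sigma}{\delta}\Big). \tag{9}$$

An episode involves at most $L+1$ actions, one update of a running sum, one maximization over at most $|\bar A|$ numbers, and one scan of the successor relation. Each of the at most $N$ episodes thus takes polynomial time, as does the initialization. ⋄

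Observation 2 and Lemma 2 are parts (i) and (ii) of Definition 1. We have proved the main theorem of [10].

**Theorem 1** (Reveliotis and Bountourelis). *The algorithm of Figure 1, with the parameters of Equation 3, is an efficient PAC algorithm for the learning problem of Section 2.*

## 5 Conclusions

The proof in [10] passes through Hoeffding's inequality, an R&S theorem and three lemmas. The shortest alternative that we know how to assemble from the literature combines the telescoping argument of [1, 8] with the naive bandit analysis of [5]. That route still needs Hoeffding's inequality, an argument that adaptively scheduled observations in a truncated run can be treated as independent samples, and a tail bound for the waiting time.

The present proof keeps the telescoping identity and replaces those three probabilistic arguments by Equation 5. The sum of the accounts plays the role of the union bounds, and the rest is checked on a single run. Since the bets use only conditional means, adaptive scheduling and early termination need no separate treatment. The work of Hoeffding's inequality is done by two uses of the inequality of means, without a Taylor estimate or an optimization.

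Two delicate points of the original argument also disappear. Its R&S theorem assumes a gap between the two largest means, but is applied at states where no such gap need exist; see [4] for this distinction. Its Lemma 2 multiplies the success probabilities of selections that depend on one another. Both points can be repaired, and neither arises here.

Finally, the argument has two by-products.

*A smaller budget.* The size of $N$ was used in Lemma 2 only in Equation 6. So the theorem remains true with

$$N=\Big\lceil\frac{2}{\underline q}\Big(\sigma\ln2+\ln\frac1\delta\Big)\Big\rceil.$$

This removes the logarithmic factor multiplying $\sigma$ in Equation 3, an improvement of the kind anticipated in the conclusions of [10].

*The R&S theorem* [10, Theorem 1]. Take $k\ge2$ populations supported in $[-\bar v,\bar v]$, put $\theta=\varepsilon/(2\bar v)$, and draw $\lceil\theta^{-2}\ln((k-1)/\delta)\rceil$ samples from each. Fix a best population. If $\theta<1$, give each of the others an account that opens with $\delta/(k-1)$ and is bet as above. By Lemma 1 and Equation 5, with probability at least $1-\delta$, no population whose mean is $\varepsilon$ or more below the best attains the largest sample mean. If $\theta\ge1$, such a population and the best one must be the constants $-\bar v$ and $\bar v$, and the conclusion is immediate.

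## References

[1] J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider. Policy search by dynamic programming. In *Advances in Neural Information Processing Systems 16*, pages 831–838, 2003.

[2] R. E. Bechhofer. A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Annals of Mathematical Statistics*, 25:16–39, 1954.

[3] C. Dann and E. Brunskill. Sample complexity of episodic fixed-horizon reinforcement learning. In *Advances in Neural Information Processing Systems 28*, pages 2818–2826, 2015.

[4] D. J. Eckman and S. G. Henderson. Guarantees on the probability of good selection. In *Proceedings of the 2018 Winter Simulation Conference*, 2018.

[5] E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In *Proceedings of COLT'02*, pages 255–270, 2002.

[6] C. N. Fiechter. Efficient reinforcement learning. In *Proceedings of COLT'94*, pages 88–97, 1994.

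[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *Proceedings of ICML'02*, pages 267–274, 2002.

[9] K. Kueffner, T. Meggendorfer, M. Weininger, and P. Wienhöft. Anytime-valid data-driven verification for MDPs. arXiv:2606.25797, 2026.

[10] S. Reveliotis and T. Bountourelis. Efficient PAC learning for episodic tasks with acyclic state spaces. *Discrete Event Dynamic Systems*, 17, 2007. doi:10.1007/s10626-007-0014-3.

[11] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, New York, 2001.

[12] A. Shah, R. Anandanarayanan, S. Moharir, and S. Kalyanakrishnan. On-line learning in tree MDPs by treating policies as bandit arms. In *Proceedings of AAMAS 2026*. arXiv:2605.04979.

[13] S. Shekhar and A. Ramdas. Nonparametric two-sample testing by betting. arXiv:2112.09162, 2021.

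[14] R. Turner, A. Ly, and P. Grünwald. Generic E-variables for exact sequential k-sample tests that allow for optional stopping. arXiv:2106.02693, 2021.

[15] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, Paris, 1939.

[16] V. Vovk. Hoeffding's inequality in game-theoretic probability. arXiv:0708.2502, 2007.

[17] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. arXiv:2010.09686, 2020.
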